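# Total Disagreement Between Empirical and Optimal Decision Fusers

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio test for $N$ independent binary detectors can be implemented by substituting observed frequencies for the unknown probabilities. We ask how many times, in an unending sequence of labelled examples, this empirical fuser decides differently from the optimal one. The probabilities of the detectors are drawn independently from bounded densities, away from degenerate values, and $N$ is large. We first obtain limit laws for symmetric detectors with identically distributed error rates. Then, without symmetry and up to factors polynomial in $N$, we determine the total number of disagreements and the sample size after which the two rules are identical. No other fuser does better by more than such factors. The sample size is always exponential in $N$, but the number of disagreements has a sharp threshold. On one side, with probability tending to one, there is no disagreement at all after the first $O(\log N)$ examples. On the other side, every fuser disagrees exponentially often. For symmetric detectors of nearly equal quality, the threshold is the error rate $(2-\sqrt3)/4\approx 6.7\%$.

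**Keywords and Phrases:** Decision fusion, empirical estimation, on-line training, number partitioning, phase transition.

## 1 Introduction

Independent detectors with known error probabilities are optimally fused by a weighted vote, under both the Bayesian criterion (Chair and Varshney [4]) and the Neyman-Pearson criterion (Thomopoulos *et al.* [13]). Unknown probabilities can be estimated while the system operates (Naim and Kam [10]). Rao [12] judged such an empirical fuser by the probability that its decision differs from the optimal one. His sample sizes depend on how close the test is to a tie at the observed input. He also ran the two fusers side by side on five detectors, found that training succeeded much sooner than his estimates predicted, and left open whether this was peculiar to the example.

In this paper, we let that experiment run forever and count the disagreements.

Consider hypotheses $H_0,H_1$ with fixed positive prior probabilities $\pi_0,\pi_1$, and $N$ detectors that are independent under each hypothesis. Detector $i$ outputs $u_i=1$ for $H_1$ and $u_i=-1$ for $H_0$. It has detection probability $q_i$ and false alarm probability $s_i<q_i$. Let $P_j(u)$ be the probability of $u=(u_1,\ldots,u_N)$ under $H_j$, and let $P=\pi_0P_0+\pi_1P_1$. Define the weights
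$$w_i(1)=a_i=\ln\frac{q_i}{s_i},\qquad w_i(-1)=-b_i=\ln\frac{1-q_i}{1-s_i}.$$
For a fixed threshold $\tau>0$, the optimal rule $f$ decides $H_1$ exactly when
$$\Delta(u)=\sum_{i=1}^N w_i(u_i)-\ln\tau>0. \tag{T.1}$$

Independent examples $(u^1,H^1),(u^2,H^2),\ldots$ arrive one at a time. The *empirical fuser* $\hat f_l$ uses the statistic $\hat\Delta_l$ obtained by replacing $q_i,s_i$ with their relative frequencies in the first $l$ examples. It may act arbitrarily while some estimated weight is undefined or infinite. We study
$$M=\#\{l\ge l_0:\hat f_l(u^{l+1})\ne f(u^{l+1})\},\qquad T=\min\{l:\hat f_k=f\text{ for all }k\ge l\}.$$
Here $l_0=\lceil C_0\ln N\rceil$ for a sufficiently large constant $C_0$. For given detectors, the mean of $M$ is the sum over sample sizes of the disagreement probabilities of [12]. The number $T$ is the time at which the implementation becomes exact for good.

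No finite worst-case bound on $M$ exists, since (T.1) can have exact ties. We therefore consider detectors whose probabilities are subject to random variation. A suite is *regular* if it consists of the first $N$ terms of an independent sequence $(a_i,b_i)\in[1/K,K]^2$, where $K>1$ is a constant and, for each $i$, either

- $(a_i,b_i)$ has a joint density bounded by $K$, or
- $a_i=b_i$, and $a_i$ has a density bounded by $K$.

In the second case the detector is *symmetric*, with error rate $p_i=s_i=1-q_i$. The densities may be concentrated in any small fixed neighborhoods of nominal values. The phrase *with high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, over both the suite and the examples.

The answer is expressed in terms of
$$Z(\beta)=\min_{t\in\mathbb R}\prod_{i=1}^N z_i(\beta,t),\qquad z_i(\beta,t)=s_i^{\beta-t}q_i^{t}+(1-s_i)^{\beta-t}(1-q_i)^{t}.$$
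The value $Z(1)$ is the Chernoff coefficient, which governs the error of $f$. We show that $Z(1/2)$ governs $M$ and that $Z(0)$ governs $T$. For a regular suite there is a constant $C$ such that, w.h.p.,
$$\lfloor N^{-C}Z(1/2)^2\rfloor\le M\le N^{8}Z(1/2)^2,\qquad N^{-C}Z(0)^2\le T\le N^9Z(0)^2 .$$
The lower bounds hold for every fuser, even one that is told the exact probabilities of all detectors but the first.

Although $Z(0)$ is always exponentially large, $Z(1/2)$ can be exponentially small. The empirical rule then takes exponentially long to settle on the optimal rule, and yet no input on which they differ ever arrives after time $l_0$. For symmetric detectors, the minimum defining $Z(\beta)$ is at $t=\beta/2$, so that
$$Z(0)^2=4^N,\qquad Z(1/2)^2=\prod_{i=1}^N4\sqrt{p_i(1-p_i)} . \tag{1.1}$$
A factor in this product equals one at $p_i=(2-\sqrt3)/4$.

Earlier analyses of trained fusers mostly concern their error at a given sample size. Berend and Kontorovich [1] bound the error of empirical weighted votes, and He *et al.* [5] obtain error exponents for distributed detection with training sequences. Exponential convergence is known when the test is separated from a tie (see Jiao *et al.* [7] for estimated priors), but here the separation is itself exponentially small.

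The closest question is that of Hjort and Fenstad [6]. They obtain limit laws for the last time, and the number of times, that a given estimator misses its target by $\epsilon$. Our problem has $2^N$ dependent tests, each with its own tolerance and frequency of use. For the symmetric case we combine their Brownian scaling with results on random number partitioning (Borgs *et al.* [2, 3]). The general case needs a weighted counterpart of Lueker's theorem [9] that random subset sums are exponentially dense, which we prove. We are not aware of an earlier determination of $M$ or $T$, or of the threshold.

Section 2 locates the inputs at which (T.1) is nearly tied. Section 3.1 gives the limit laws for symmetric detectors, and Section 3.2 gives the general bounds and the threshold. Section 4 returns to the experiment of [12].

## 2 Preliminaries

Throughout, the suite is regular, $N$ is large, and $\beta\in\{0,1/2\}$. Positive constants $c,C$ depend only on $K,\tau,\pi_0$ and may change from line to line. Each of $a_i$, $b_i$ and $d_i=a_i+b_i$ has a density bounded by $K^2$. The probabilities
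$$s_i=\frac{1-e^{-b_i}}{e^{a_i}-e^{-b_i}},\qquad q_i=e^{a_i}s_i \tag{2.1}$$
are bounded away from 0, from 1, and from each other.

For a nonempty set $I$ of detectors and $v\in\{-1,1\}^I$, let $S(v)=\sum_{i\in I}w_i(v_i)$, and let $P_0(v)$ be the probability of $v$ under $H_0$. Define
$$Z_I(\beta)=\min_t\prod_{i\in I}z_i(\beta,t)=\min_t\sum_vP_0(v)^\beta e^{tS(v)}.$$
Let $\nu_t$ be the product probability measure proportional to $P_0(v)^\beta e^{tS(v)}$. The first two $t$-derivatives of $\sum_{i\in I}\ln z_i$ are the mean and variance of $S$ under $\nu_t$.

There is an integer constant $t_*$ such that every $z_i$ decreases for $t\le -t_*$ and increases for $t\ge t_*$. All the minimizers therefore lie in $[-t_*,t_*]$. On this interval $|\ln z_i|\le C$, each factor of $\nu_t$ has masses in $[c,1-c]$, and the variance of $S$ lies between $c|I|$ and $C|I|$. It follows that
$$|\ln Z_I(\beta)-\ln Z(\beta)|\le C(N-|I|). \tag{2.2}$$
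Also $e^{cN}\le Z(0)\le2^N$, since $z_i(0,t)=e^{ta_i}+e^{-tb_i}\ge1+c$ on this interval. We write $J=\{2,\ldots,N\}$.

The first lemma limits the near ties, and the second produces them.

**Lemma 2.1** *With high probability,*
$$\sum_{u:\,|\Delta(u)|\le1}\frac{P_0(u)^\beta}{|\Delta(u)|}\le N^2Z(\beta).$$

**Proof:** Given the detectors in $J$, each $\Delta(u)$ has density at most $K^2$. Hence, w.h.p., $|\Delta(u)|\ge3^{-N}$ for all $u$. Write $u=(u_1,v)$. Then $P_0(u)\le P_0(v)$, and $|\Delta(u)|\le1$ implies $|S(v)|\le C$. The terms with $3^{-N}\le|\Delta(u)|\le1$ thus have total conditional expectation at most
$$CN\sum_{v:\,|S(v)|\le C}P_0(v)^\beta\le C'NZ_J(\beta).$$
The last step uses the boundedness of the minimizing $t$. Markov's inequality and (2.2) complete the proof. □

**Lemma 2.2** *Fix $R>0$. There is a number $\eta\in(0,e^{-cN}]$, determined by the detectors in $J$, with the following property. Call $y$ covered if some $v\in\{-1,1\}^J$ satisfies*
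$$y<S(v)<y+\eta,\qquad P_0(v)^\beta\ge N^{-C}\eta\,Z_J(\beta).$$
*Then the Lebesgue measure of the uncovered part of $[-R,R]$ tends to zero in probability.*

**Proof:** Reserve the detectors $I'=\{2,\ldots,m+1\}$, where $m=\lceil C_1\ln N\rceil$ and $C_1$ is chosen below. Let $I=J\setminus I'$, and take $\nu_t$ on $\{-1,1\}^I$. The proof has three parts.

First, we count close pairs, as in the second moment method for Bernoulli convolutions (Peres and Solomyak [11]). Let
$$Q(t,\eta)=\sum_{v\ne v'}\nu_t(v)\nu_t(v')\,\mathbf 1\{|S(v)-S(v')|\le\eta\}.$$
Fix $t,\eta$ and $i\in I$, and consider the terms with $v_i\ne v_i'$. Bound the $i$th factors of $\nu_t(v)$ and $\nu_t(v')$ by one. The remaining factors do not involve detector $i$, and $S(v)-S(v')$ is $\pm d_i$ plus a quantity that does not involve it. Integrating over that detector, and then summing, bounds the expectation of these terms by $4K^2\eta$. Thus $\mathbb EQ(t,\eta)\le4K^2N\eta$.

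Let $t$ range over the multiples of $1/N$ in $[-t_*,t_*]$, and let $\eta$ range over the powers of two in $[e^{-CN},1]$. There are $O(N^2)$ choices. By Markov's inequality, w.h.p. all of them satisfy
$$Q(t,\eta)\le N^4\eta. \tag{2.3}$$

Second, we select $\eta$. Let $t$ be a grid point nearest to the minimizer for $Z_I(\beta)$. Under $\nu_t$, the sum $S$ has bounded mean and variance of order $N$. By the Berry-Esseen theorem, $\nu_t(|S|\le R_0)\ge c/\sqrt N$ for a sufficiently large constant $R_0$. All masses of $\nu_t$ lie between $e^{-CN}$ and $e^{-cN}$, so they fall into $O(N)$ dyadic classes. Hence there is a power of two $\eta\le e^{-cN}$ for which
$$V=\{v:|S(v)|\le R_0,\ \eta\le\nu_t(v)<2\eta\}$$
has $\nu_t(V)\ge2N^{-2}$. Take the largest such $\eta$. Then $N^{-2}\le\eta|V|\le1$, and every $v\in V$ satisfies
$$P_0(v)^\beta=\nu_t(v)e^{-tS(v)}\prod_{i\in I}z_i(\beta,t)\ge c\,\eta Z_I(\beta). \tag{2.4}$$
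The function $h(y)=\#\{v\in V:y<S(v)<y+\eta\}$ vanishes for $|y|>R_0+1$. When (2.3) holds,
$$\|h\|_1\ge N^{-2},\qquad \|h\|_2^2\le\eta\bigl(|V|+\eta^{-2}Q(t,\eta)\bigr)\le2N^4.$$

Third, we use the reserved detectors to fill the gaps. For $i\in I'$, let $\mu_i$ be the distribution on $\{a_i,-b_i\}$ with mean zero. Let $\mu$ be the convolution of the $\mu_i$, and put $g=h*\mu$. If $g(y)>0$, then some $v\in V$ has an extension to $J$ whose sum lies in $(y,y+\eta)$. Extending multiplies $P_0(v)^\beta$ by at least $c^m$. By (2.2) and (2.4), such a $y$ is covered.

The characteristic function $\varphi$ of $\mu$ satisfies
$$|\varphi(\xi)|^2=\prod_{i\in I'}\Bigl(1-\frac{2a_ib_i}{d_i^2}(1-\cos\xi d_i)\Bigr).$$
For $|\xi|\le1/K$ we have $|\xi d_i|\le2$, so $|\varphi(\xi)|\le e^{-cm\xi^2}$. For $|\xi|>1/K$, the probability that $\xi d_i$ is within $\epsilon$ of a multiple of $2\pi$ is at most $C\epsilon$. Consequently $\mathbb E|\varphi(\xi)|^2\le e^{-cm}$ for all such $\xi$.

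Let $\omega^2$, which is of order $m$, be the variance of $\mu$, and put
$$k(y)=\frac1{2\pi}\int_{|\xi|\le1/K}\varphi(\xi)e^{-\mathrm i\xi y}\,d\xi .$$
Substitute $\xi=\zeta/\omega$. The central limit theorem and dominated convergence give $\omega k(y)\to(2\pi)^{-1/2}$, uniformly over bounded $y$ and over the possible weights. Hence $h*k\ge cN^{-2}m^{-1/2}\ge N^{-3}$ on $[-R,R]$. The zeros of $g$ in this interval therefore have measure at most $N^6\|g-h*k\|_2^2$.

The Fourier transform of $g-h*k$ is that of $h$ multiplied by $\varphi(\xi)\mathbf 1\{|\xi|>1/K\}$. Condition on detectors in $I$ that satisfy (2.3). By Plancherel's theorem, the expected measure of the zeros is at most
$$N^6e^{-cm}\|h\|_2^2\le2N^{10}e^{-cm}.$$
This tends to zero when $C_1$ is large enough. □

More is true when the detectors are symmetric and identically distributed, and $\tau=1$. In this case $\Delta(u)=\sum_ia_iu_i$. Define
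$$\sigma_i^2=\frac1{p_i(1-p_i)},\qquad\sigma^2=\sum_{i=1}^N\sigma_i^2,\qquad\kappa=\frac{\mathbb E\sigma_1^2}{\mathbb Ea_1^2}.$$
Order the pairs $\pm u^{(1)},\pm u^{(2)},\ldots$ so that $0<\Delta(u^{(1)})<\Delta(u^{(2)})<\cdots$, and let $x_k=2^N\Delta(u^{(k)})/\sigma$.

**Lemma 2.3** *For identically distributed symmetric detectors with $\tau=1$:*

*(i) For fixed $k$, the vector $(x_1,\ldots,x_k)$ converges in distribution to the first $k$ points of a Poisson process on $(0,\infty)$ of rate $\alpha=\sqrt{\kappa/(2\pi)}$.*

*(ii) $\mathbb E\sum_{k:\,x_k>R}x_k^{-2}\le C/R$ for all $R>0$.*

*(iii) For fixed $j\ne k$, $\sigma^{-2}\sum_i\sigma_i^2u_i^{(j)}u_i^{(k)}\to0$ in probability.*

**Proof:** We use Theorem 2.2 of [2] at energy zero. It states that if the $a_i$ are independent with a common bounded density and finite second moment, then the first $k$ of the numbers $2^N\Delta(u^{(j)})/\sqrt{2\pi N\,\mathbb Ea_1^2}$ converge jointly to the first $k$ points of a Poisson process of rate one. Part (i) follows because $\sigma^2/N\to\mathbb E\sigma_1^2$.

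The characteristic function $\psi$ of $a_1$ is square integrable. Its modulus is at most $e^{-c\xi^2}$ near zero and at most $1-c$ elsewhere. Thus each $\Delta(u)$ has density at most $\int|\psi|^N\le C/\sqrt N$. Since $\sigma\le C\sqrt N$, we obtain $\mathbb E\#\{k:x_k\le y\}\le Cy$ for all $y>0$. Integration by parts gives (ii).

For (iii), let $F(u,u')=\sum_i\sigma_i^2u_iu_i'$. If $u'\ne\pm u$, choose one coordinate where they agree and one where they differ. Given the other detectors, $(\Delta(u),\Delta(u'))$ has density at most $K^2$, while $F(u,u')$ is determined up to a bounded error. For fixed $\epsilon>0$ it follows that
$$\mathbb P\bigl(|\Delta(u)|,|\Delta(u')|\le N2^{-N},\ |F(u,u')|>\epsilon N\bigr)\le CN^24^{-N}\,\mathbb P\bigl(|F(u,u')|>\epsilon N/2\bigr).$$
By Hoeffding's inequality for random signs, the last probability averages at most $2e^{-c\epsilon^2N}$ over the $4^N$ pairs. So w.h.p. no pair with $u'\neq\pm u$ has the property on the left. By (i), both $\Delta(u^{(j)})$ and $\Delta(u^{(k)})$ are w.h.p. at most $N2^{-N}$, which proves (iii). □

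## 3 Disagreement with the Optimal Rule

We begin with symmetric detectors, whose structure yields exact constants, and then treat all regular suites.

### 3.1 Symmetric Detectors

In this subsection the fuser makes use of symmetry. It estimates $p_i$ by the fraction $\hat p_i$ of examples on which detector $i$ erred, and uses $\hat\Delta_l(u)=\sum_iu_i\ln((1-\hat p_i)/\hat p_i)$. Let $W=\prod_i4\sqrt{p_i(1-p_i)}$, and let $G$ be a standard normal variable.

**Theorem 3.1** *Consider a regular suite of identically distributed symmetric detectors, with $\tau=1$.*

*(i) For every $t>0$,*
$$\mathbb P\bigl(\hat f_{\lfloor t4^N\rfloor}=f\bigr)\to\exp\Bigl(-\frac1{2\pi}\sqrt{\frac\kappa t}\Bigr),\qquad\mathbb P\bigl(T\le t4^N\bigr)\to\exp\Bigl(-\frac1{\pi}\sqrt{\frac\kappa t}\Bigr).$$

*(ii) If $\mathbb E\ln\bigl(4\sqrt{p_1(1-p_1)}\bigr)>0$, then $M/W$ converges in distribution to $\dfrac{4\kappa}{9\pi G^2}$.*

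**Proof:** We first reduce the problem to finitely many pairs and to times of order $4^N$, and then pass to Brownian motion. Probabilities in the first part are conditional on the suite.

Let $e_i^j$ be the indicator that detector $i$ errs on example $j$, and put
$$U_k(l)=-\frac1\sigma\sum_{j=1}^l\sum_{i=1}^N\sigma_i^2u_i^{(k)}(e_i^j-p_i).$$
This is a random walk whose steps have mean zero and variance one. By Hoeffding's lemma, their moment generating function at $\theta$ is at most $e^{C\theta^2}$.

By Hoeffding's inequality, the event $\mathcal G$ that $|\hat p_i-p_i|\le l^{-1/3}$ for all $i$ and all $l\ge N^7$ has high probability. On $\mathcal G$, Taylor's theorem gives, for all $k$ and all $l\ge N^7$,
$$\Bigl|\hat\Delta_l(u^{(k)})-\sigma\Bigl(\frac{x_k}{2^N}+\frac{U_k(l)}l\Bigr)\Bigr|\le CNl^{-2/3}. \tag{3.1.1}$$

The rules $\hat f_l$ and $f$ differ on a member of pair $k$ exactly when $\hat\Delta_l(u^{(k)})\le0$. They differ on both members when the inequality is strict. On $\mathcal G$, for $l\ge N^7$, a difference requires both $\Delta(u^{(k)})\le CNl^{-1/3}\le1$ and the event
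$$E_{k,l}=\{U_k(l)\le\sqrt l-x_kl2^{-N}\}.$$
Suppose that $y=x_k\sqrt L\,2^{-N}\ge2$. If $E_{k,l}$ occurs for some $l\in[L,2L]$, then $\min_{l\le2L}U_k(l)\le-y\sqrt L/2$. By the maximal inequality for the exponential of the walk, this has probability at most $e^{-cy^2}$. Summing over dyadic blocks gives
$$\mathbb P\bigl(E_{k,l}\text{ for some }l\ge t4^N\bigr)\le Ce^{-cx_k^2t}. \tag{3.1.2}$$
For $x_k^2t<4$, this bound holds by the choice of $C$.

Since $P_1(u)=P_0(-u)=4^{-N}We^{\Delta(u)/2}$, pair $k$ occurs with probability
$$P(u^{(k)})+P(-u^{(k)})=2\cdot4^{-N}W\cosh\bigl(\Delta(u^{(k)})/2\bigr). \tag{3.1.3}$$
This is at most $3\cdot4^{-N}W$ when $\Delta(u^{(k)})\le1$. The input $u^{l+1}$ is independent of $E_{k,l}$. Hence, for $t\ge0$, the expected number of disagreements on pair $k$ that occur on $\mathcal G$ at times $l\ge\max(N^7,t4^N)$ is at most
$$CWx_k^{-2}e^{-cx_k^2t}. \tag{3.1.4}$$

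By Lemma 2.3, $1/x_1$ is bounded in probability, and $\sum_{k>k_0}x_k^{-2}$ is small in probability when $k_0$ is large. The right side of (3.1.2) is at most $C/(x_k^2t)$. Thus discarding the pairs $k>k_0$ and the times $l>t_14^N$ changes the probabilities in (i) arbitrarily little when $k_0,t_1$ are large.

Under the hypothesis of (ii), $W$ grows exponentially, so the first $N^7$ steps are negligible. By (3.1.4), the same truncation changes $M/W$ arbitrarily little in probability. We may also discard the times $l<t_04^N$ for small $t_0$, since by (3.1.3) the remaining pairs contribute $O(k_0t_0W)$ there in expectation.

For the second part, the covariances between the steps of $U_1,\ldots,U_{k_0}$ tend to zero by Lemma 2.3(iii). The bound on the moment generating function implies Lindeberg's condition. Apply the invariance principle for triangular arrays conditionally on the suite. By (3.1.1), the processes
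$$\frac{l\,\hat\Delta_l(u^{(k)})}{\sigma2^N},\qquad l=\lfloor t4^N\rfloor,\quad t_0\le t\le t_1,\quad k\le k_0,$$
converge jointly to $X_k(t)=\chi_kt+B_k(t)$. Here the $\chi_k$ are the points of a Poisson process of rate $\alpha$, and the $B_k$ are Brownian motions independent of it and of each other.

Almost surely, $X_k$ spends zero time at zero, and its minimum over a given interval of positive times is not zero. So the relevant sign events and occupation times converge. The number of disagreements on pair $k$ in this time range differs from the sum of their conditional probabilities by a martingale of variance $O(t_1W)=o(W^2)$. By (3.1.3), that number divided by $W$ converges to twice the time in $[t_0,t_1]$ that $X_k$ spends below zero. We now remove the truncations and evaluate the limits.

By time inversion, the last zero of $t+B(t)$ is distributed as the reciprocal of the Brownian hitting time of $-1$, hence as $G^2$. Given this zero, the preceding path is a Brownian bridge, which by Lévy's theorem is negative for a uniformly distributed fraction of its length. The total time $A$ spent below zero therefore satisfies $\mathbb E\sqrt A=\frac23\sqrt{2/\pi}$. For drift $x$, both times are divided by $x^2$.

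The number of $k$ with $X_k(t)\le0$ is Poisson with mean
$$\alpha\int_0^\infty\mathbb P(G>x\sqrt t)\,dx=\frac1{2\pi}\sqrt{\frac\kappa t}.$$
For the number of $k$ whose last zero exceeds $t$, we replace $G$ by $|G|$, which doubles the mean. This proves (i).

The limit in (ii) is $2\sum_kA_k/\chi_k^2$, where the $A_k$ are independent copies of $A$. Its Laplace transform at $\theta>0$ is
$$\exp\Bigl(-\alpha\,\mathbb E\int_0^\infty\bigl(1-e^{-2\theta A/x^2}\bigr)dx\Bigr)=\exp\bigl(-\alpha\sqrt{2\pi\theta}\;\mathbb E\sqrt A\bigr)=\exp\Bigl(-\sqrt{2\theta\cdot\frac{4\kappa}{9\pi}}\Bigr).$$
Since $\mathbb Ee^{-\theta/G^2}=e^{-\sqrt{2\theta}}$, part (ii) follows. □

**Remark 3.1** The limit in (ii) has infinite mean. The proof shows that all but an arbitrarily small fraction of the disagreements occur on a number of inputs that is bounded in probability, out of the $2^N$ possible ones.

### 3.2 General Case

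A *fuser* now means any procedure, possibly randomized, that produces a rule from the first $l$ examples for each $l$. It may know the distribution of the suite and the exact probabilities of detectors $2,\ldots,N$. Its quantities $M$ and $T$ are defined as before.

**Theorem 3.2** *Consider any regular suite and any fixed $\tau>0$.*

*(i) With high probability, the empirical fuser satisfies*
$$M\le N^8Z(1/2)^2,\qquad T\le N^9Z(0)^2.$$

*(ii) There is a constant $C$ such that each fuser satisfies, with high probability,*
$$M\ge\lfloor N^{-C}Z(1/2)^2\rfloor,\qquad T\ge N^{-C}Z(0)^2.$$

**Proof:** For Part (i), let $\delta_l$ be the largest absolute error among the estimated weights after $l$ examples, with $\delta_l=\infty$ if one is undefined. Apply Hoeffding's inequality first to the number of examples of each hypothesis, and then to the relative frequencies. Since the true probabilities are bounded away from 0 and 1, we obtain, conditionally on the suite,
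$$\mathbb P(\delta_l\ge\epsilon)\le CNe^{-cl\epsilon^2},\qquad0<\epsilon\le1. \tag{3.2.1}$$
A disagreement at $u$ requires $\delta_l\ge|\Delta(u)|/N$.

The mean of $w_i(u_i)$ is at least $c$ under $H_1$ and at most $-c$ under $H_0$. Thus there is a constant $\epsilon_0>0$ for which the inputs with $|\Delta(u)|\le\epsilon_0N$ have total probability at most $e^{-cN}$. The expected number of disagreements with $l_0\le l<N^3$ is at most
$$N^3\bigl(e^{-cN}+CNe^{-cl_0\epsilon_0^2}\bigr),$$
which tends to zero when $C_0$ is large enough. The expected number with $l\ge N^3$ and $|\Delta(u^{l+1})|>1$ is at most $\sum_{l\ge N^3}CNe^{-cl/N^2}$, which also tends to zero. So w.h.p. there are none of either kind.

If $|\Delta(u)|\le1$, then $P(u)\le CP_0(u)$. Given the suite, the expected number of disagreements on these inputs is at most
$$\sum_{|\Delta(u)|\le1}P(u)\sum_{l\ge1}CNe^{-cl\Delta(u)^2/N^2}\le CN^3\sum_{|\Delta(u)|\le1}\frac{P_0(u)}{\Delta(u)^2}\le CN^3\Biggl(\sum_{|\Delta(u)|\le1}\frac{\sqrt{P_0(u)}}{|\Delta(u)|}\Biggr)^2 .$$
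By Lemma 2.1, this is w.h.p. at most $CN^7Z(1/2)^2$. Markov's inequality gives the bound on $M$.

Next let $\epsilon=1/(N^3Z(0))$. By Lemma 2.1 with $\beta=0$, w.h.p. $|\Delta(u)|\ge N\epsilon$ for all $u$. By (3.2.1), the probability that $\delta_l\ge\epsilon$ for some $l\ge N^2\epsilon^{-2}$ is at most
$$CN\epsilon^{-2}e^{-cN^2}\le CN^74^Ne^{-cN^2}.$$
This gives the bound on $T$.

For Part (ii), we compare suites that the examples cannot distinguish, in the manner of Le Cam [8]. Fix $\beta$ and an integer $r\ge2$. Take $\eta$ from Lemma 2.2 with $R=|\ln\tau|+K+1$, and put $L=\lfloor\eta^{-2}/N\rfloor$. For $j=0,\ldots,r-1$, let experiment $j$ use the suite in which $(a_1,b_1)$ is replaced by $(a_1+j\eta,b_1+j\eta)$. By (2.1) this is a valid detector, and it is symmetric if the original one is. Let $f^j$ be the optimal rule in experiment $j$. The experiments have three properties.

*(a) Their laws differ by $o(1)$ in total variation.* Indeed, $\eta\le e^{-cN}$ is independent of detector 1, whose density does not depend on $N$, and translation is continuous in $L^1$.

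*(b) They can be coupled so that, w.h.p., their first $L$ examples coincide.* By (2.1), the Kullback-Leibler divergence between single examples from experiments $j$ and 0 is at most $Cr^2\eta^2$. By Pinsker's inequality, the distance in total variation between samples of size $L$ is at most $Cr/\sqrt N$. We couple each experiment maximally with experiment 0 and give the fuser the same random bits in all of them. When the samples coincide, it produces the same rules through time $L$.

*(c) With high probability, for each $j\ge1$ there is an input $u^{[j]}$ at which $f^j$ differs from all of $f^0,\ldots,f^{j-1}$.* To see this, put $y_j=\ln\tau-a_1-j\eta$. Then $f^j$ decides $H_1$ at $(1,v)$ exactly when $S(v)>y_j$. Given the detectors in $J$, the point $y_j\in[-R,R]$ has bounded density. By Lemma 2.2, it is w.h.p. covered by some $v$. Since $y_j<S(v)<y_{j-1}$, the input $u^{[j]}=(1,v)$ has the required property. Moreover,
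$$P_0(v)^\beta\ge N^{-C}\eta Z_J(\beta). \tag{3.2.2}$$

Take $\beta=0$. If $T\le L$, the rule produced at time $L$ is optimal. By (b) and (c), w.h.p. this happens in at most one experiment. By (a),
$$r\,\mathbb P(T\le L)\le1+o(1).$$
As $r$ is arbitrary, $T>L$ w.h.p. By (3.2.2) and (2.2), $L\ge N^{-C}Z(0)^2$ w.h.p., with a constant independent of $r$.

Take $\beta=1/2$. In experiment 0, (3.2.2) gives
$$P(u^{[j]})\ge\pi_0s_1P_0(v)\ge N^{-C}\eta^2Z_J(1/2)^2.$$
Since $L$ is exponentially large, the number of $l\in[l_0,L)$ with $u^{l+1}=u^{[j]}$ is binomial with mean at least
$$Y=N^{-C_2}Z_J(1/2)^2,$$
where $C_2$ is a constant independent of $r$. The number $Y$ is the same in every experiment. If $Y\ge N$, Chebyshev's inequality shows that each count is at least $Y/2$, except with probability at most $4/N$.

In that case, any two of the optimal rules decide differently at least $Y/2$ times on the common examples, whereas the fuser decides identically. So at most one experiment has $M<Y/4$. By (a),
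$$r\,\mathbb P(Y\ge N,\ M<Y/4)\le1+o(1).$$
Again $r$ is arbitrary. Hence $M\ge\lfloor Y/(4N)\rfloor$ w.h.p., the inequality being trivial when $Y<N$. An application of (2.2) completes the proof. □

**Remark 3.2** Part (i) uses the estimates only through (3.2.1), so it also covers the fuser of Section 3.1 for symmetric suites. Rao [12] suggests inserting any known probabilities directly into the test. By Part (ii), even exact knowledge of $N-1$ detectors improves the two quantities by at most a polynomial factor.

**Corollary 3.1** *Consider a regular suite of identically distributed detectors, and let $\gamma=\min_t\mathbb E\ln z_1(1/2,t)$.*

*(i) If $\gamma<0$, the empirical fuser has $M=0$ w.h.p.*

*(ii) If $\gamma>0$, it has $N^{-1}\ln M\to2\gamma$ in probability, and no fuser has a smaller exponent.*

*(iii) If $\gamma=0$, it has $\mathbb P(M=0)\to1/2$, and every fuser has $\limsup\mathbb P(M=0)\le1/2$.*

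**Proof:** Let $t^\circ\in[-t_*,t_*]$ attain $\gamma$, and let $F(t)=\sum_i\ln z_i(1/2,t)$. Then $F'(t^\circ)$ has mean zero and variance $O(N)$. Since $F''\ge cN$ on $[-t_*,t_*]$,
$$0\le F(t^\circ)-\ln Z(1/2)\le\frac{F'(t^\circ)^2}{2cN},$$
and the right side is bounded in probability. Hence $(\ln Z(1/2)-N\gamma)/\sqrt N$ has a centered normal limit.

The variance of this limit is positive. In the symmetric case, $z_1(1/2,t^\circ)=2(p_1(1-p_1))^{1/4}$. Otherwise $z_1(1/2,t^\circ)$ is an analytic function of $(s_1,q_1)$, which is nonconstant because it tends to $\sqrt{s_1}+\sqrt{1-s_1}$ as $q_1\downarrow s_1$. In both cases its level sets have probability zero. All three parts now follow from Theorem 3.2, since $\ln N=o(\sqrt N)$. □

**Corollary 3.2** *Consider any regular suite. Let $p^*=(2-\sqrt3)/4$, and let $p$ be a constant.*

*(i) If all the probabilities $s_i$ and $1-q_i$ are at most $p<p^*$, the empirical fuser has $M=0$ w.h.p.*

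*(ii) If all detectors are symmetric with $p_i\ge p>p^*$, then for each fuser $M$ is w.h.p. exponentially large in $N$.*

**Proof:** The function $4\sqrt{p(1-p)}$ increases on $(0,1/2)$ and equals one at $p^*$. So (ii) follows from (1.1) and Theorem 3.2(ii). For (i), differentiation shows that
$$z_i(1/2,1/4)=(s_iq_i)^{1/4}+\bigl((1-s_i)(1-q_i)\bigr)^{1/4}$$
increases in $s_i$ and in $1-q_i$ while both are below $1/2$. Thus $Z(1/2)^2\le\bigl(4\sqrt{p(1-p)}\bigr)^N$, and the bound on the integer $M$ in Theorem 3.2(i) is eventually less than one. □

**Remark 3.3** Perfect agreement depends on continued training. A fuser that freezes its rule at a stopping time smaller than $N^{-C}Z(0)^2$ is covered by Theorem 3.2(ii). With high probability its final rule differs from $f$. Since every input has positive probability, it then disagrees infinitely often.

## 4 Example

The experiment of [12] has equal priors, $\tau=1$, and five symmetric detectors with error rates $0.1,0.2,\ldots,0.5$. Their odds of being correct are $9,\ 4,\ 7/3,\ 3/2$ and $1$. Every likelihood ratio is a product of these numbers or their reciprocals. The prime 7 occurs exactly once, so there is no tie.

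Inequality (3.2.1) is also valid for this fixed suite, and it shows that the total number of disagreements has finite mean. The running success rates of the two fusers after $l$ examples differ by at most this number divided by $l$. This is consistent with the margins of 10%, 1% and 0.1% reported in [12] after $10^3$, $10^4$ and $10^5$ examples.

Whether disagreements also end early in a large suite depends on the detectors. Consider two symmetric suites with equal priors and $\tau=1$. The error rates are uniform on $[0.04,0.06]$ in the first and on $[0.08,0.10]$ in the second. By Theorem 3.1, $T$ is of order $4^N$ for both.

In the first suite $W\le0.95^N$, so w.h.p. the fusers never disagree after time $l_0$. In the second $W\ge1.085^N$, so each fuser w.h.p. disagrees with the optimal one more than $1.08^N$ times.

Both fusers make many errors in the first suite. By the Berry-Esseen theorem, at least $c2^N/\sqrt N$ inputs have $|\Delta(u)|\le C$. Each contributes at least $c4^{-N}W$ to the error probability of $f$. Since $2^NW\ge1.56^N$, the optimal fuser w.h.p. makes more than $1.5^N$ errors between times $l_0$ and $N^{-C}4^N$. The empirical fuser, whose rule has not yet settled, makes exactly the same errors.

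## 5 Conclusions

For large regular suites of independent detectors, we determined up to polynomial factors how often an empirical fuser disagrees with the optimal one, and when the two become the same rule. The answers are the squares of $Z(1/2)$ and $Z(0)$, two analogues of the Chernoff coefficient. Exact implementation always requires exponentially many examples. Agreement on every later decision begins after logarithmically many when $Z(1/2)$ is exponentially small and training continues.

Several questions remain. The limit laws were proved only for identically distributed symmetric detectors, and it would be useful to remove the polynomial factors in general. For a prescribed, nonrandom sequence of detectors, the answer depends on arithmetic properties of the weights. It is also open whether a similar threshold occurs for structured families of correlated detectors.
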